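# ExpectHill estimation, log-excesses and heavy tails: a short proof of joint normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expectHill estimator of a tail index combines the Hill estimator with its expectile analogue. Daouia, Girard and Stupfler proved that it is asymptotically normal, jointly with an intermediate sample quantile and expectile, by means of a weighted Gaussian approximation of the tail expectile process. We give a short proof that needs no process approximation. An exact identity writes the integral form of the expectile-based estimator as one minus a normalized sum of log-excesses, plus a location correction. The theorem then follows from Lyapunov's central limit theorem for four sums of independent variables. As in the original result, the data are independent and identically distributed, the tail index lies in $(0,1/2)$, and a second-order condition and two bias conditions hold. The left tail needs only a first moment instead of a second.

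**JEL Classifications:** C13, C14.

**Keywords:** Asymptotic normality, Expectile, Heavy tails, Hill estimator, Linear representation, Tail index.

## 1 Introduction

Large values of a loss $Y$ with distribution function $F$ can be measured by its quantiles $q_\tau=\inf\{y:F(y)\ge\tau\}$ at levels $\tau$ near one. When $Y$ is integrable, they can also be measured by the expectiles of Newey and Powell [12],

$$\xi_\tau=\arg\min_{x\in\mathbb R}\mathbb E\{\eta_\tau(Y-x)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbb 1(y\le0)|\,y^2. \tag{1}$$

For heavy-tailed losses both families grow like $(1-\tau)^{-\gamma}$, up to a slowly varying factor. Extrapolating either of them beyond the data therefore requires an estimate of the tail index $\gamma$.

Daouia *et al.* [2] replaced the order statistics in the estimator of Hill [8] by sample expectiles. They called a linear combination of the two statistics an *expectHill* estimator. Their main result is its joint asymptotic normality with an intermediate sample quantile and expectile. This is their Theorem 3, which extends their Theorem 2 and underlies their results on extreme expectiles and Expected Shortfall. (Statements and numbering refer to the 2018 version of [2].)

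The only proof we know of rests on Daouia *et al.* [3]. That work approximates the entire tail quantile and expectile processes, in weighted uniform norms, by functionals of common Brownian motions. The approximations are then passed through a logarithm and integrated.

In this article we carry out the integration first, and exactly. What remains involves a single sample expectile, which is linearized directly from its defining equation. No Brownian motion, convergence of processes or second-order expansion of $\xi_\tau/q_\tau$ is needed. The only input from extreme value theory consists of two textbook consequences of the second-order condition.

Several ingredients are known. Jones [11] observed that expectiles are the quantiles of another distribution, and Girard *et al.* [6] used this fact for tail estimation. Reducing Hill-type statistics to sums over a deterministic threshold goes back at least to Hsing [10]. This device is developed by Stupfler [14] and Daouia *et al.* [4], whose approach is the closest to ours. We linearize the sample quantile by the argument of Ghosh [5]. For the linearization of individual sample expectiles, see Holzmann and Klar [9] at fixed levels and Padoan and Stupfler [13] at intermediate levels. Our contribution is the identity in Proposition 1, which brings the expectHill estimator within reach of these methods.

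Section 2 sets out the model and the tools. Section 3 states the identity, the resulting linear representations in Theorem 1, and the limit theorem of [2] in Theorem 2. Complete proofs are in the Supplementary Material that follows Section 3.

## 2 Statistical model and elementary tools

Write $\overline F=1-F$ and $U(t)=q_{1-1/t}$. For $\rho\le0$, let $h_\rho(y)=(y^\rho-1)/\rho$, with $h_0=\log$. We use the standard second-order condition.

$\boldsymbol{\mathcal C_2(\gamma,\rho,A)}$ The function $A$ tends to zero at infinity, is eventually of one sign, and

$$\lim_{t\to\infty}\frac{U(ty)/U(t)-y^\gamma}{A(t)}=y^\gamma h_\rho(y)\qquad\text{for all }y>0.$$

Under this condition with $\gamma>0$, the function $|A|$ is regularly varying with index $\rho$, and for every $\varepsilon>0$,

$$\lim_{t\to\infty}\ \sup_{y\ge1/2}\ y^{-\gamma-\varepsilon}\left|\frac{U(ty)/U(t)-y^\gamma}{A(t)}-y^\gamma h_\rho(y)\right|=0. \tag{2}$$

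See de Haan and Ferreira [7, Theorems 2.3.3 and 2.3.9]. The bound is given there with a function $A_0\sim A$. It may be replaced by $A$ because $y^{-\varepsilon}h_\rho(y)$ is bounded on $[1/2,\infty)$.

We do not assume that $F$ is continuous. For every distribution,

$$U(1/s)\le x\iff \overline F(x)\le s\qquad(0<s<1), \tag{3}$$

so $Y$ has the law of $U(1/V)$ with $V$ uniform on $(0,1)$.

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with average $\overline Y_n$, order statistics $Y_{1,n}\le\dots\le Y_{n,n}$ and empirical survival function $\overline F_n$. The sample expectile $\widetilde\xi_\tau$ is given by (1) for the empirical distribution, and $\widetilde\xi_1:=\lim_{\tau\uparrow1}\widetilde\xi_\tau=Y_{n,n}$. For a nonconstant sample, put

$$\pi_n(x)=\frac1n\sum_{i=1}^n(Y_i-x)_+,\qquad \mu_n(x)=\overline Y_n-2\pi_n(x),$$

$$G_n(x)=\frac{\sum_i(Y_i-x)_+}{\sum_i|Y_i-x|}=\frac{\pi_n(x)}{x-\mu_n(x)}. \tag{4}$$

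For $0<s<1$, the first-order condition says that $\widetilde\xi_{1-s}$ is the zero of the strictly decreasing function $x\mapsto\sum_i\{(1-s)(Y_i-x)_+-s(x-Y_i)_+\}$. Hence

$$G_n(\widetilde\xi_{1-s})=s\qquad\text{and}\qquad \widetilde\xi_{1-s}\le x\iff G_n(x)\le s. \tag{5}$$

This is Jones's observation, and it shows that $G_n$ is nonincreasing. Relation (5) holds in the same way for $\xi_{1-s}$ and $G(x)=\pi(x)/(x-\mu+2\pi(x))$, where $\pi(x)=\mathbb E(Y-x)_+$ and $\mu=\mathbb E(Y)$.

Given levels $\tau_n\in(0,1)$, we abbreviate

$$p=1-\tau_n,\qquad k=np,\qquad m=\lfloor k\rfloor,\qquad c=\gamma^{-1}-1,\qquad r=c^\gamma,$$

$$q=q_{\tau_n},\qquad \xi=\xi_{\tau_n},\qquad \widehat q=Y_{n-m,n},\qquad \widetilde\xi=\widetilde\xi_{\tau_n}.$$

All our asymptotic results are under the following assumption.

$\boldsymbol{(\mathcal H)}$ One has $\mathbb E|\min(Y,0)|<\infty$, and $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1/2$ and $\rho\le0$. Moreover $p\to0$, $k\to\infty$, $\sqrt k\,A(1/p)\to\lambda_1\in\mathbb R$ and $\sqrt k/q\to\lambda_2\in\mathbb R$.

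## 3 Joint limit of the tail index estimators

The Hill estimator and the three expectile-based estimators of [2] are

$$\widehat\gamma=\frac1m\sum_{i=0}^{m-1}\log\frac{Y_{n-i,n}}{Y_{n-m,n}},\qquad\qquad \check\gamma=\int_0^1\log\frac{\widetilde\xi_{1-ps}}{\widetilde\xi}\,ds,$$

$$\widetilde\gamma_l=\frac1l\sum_{i=0}^{l-1}\log\frac{\widetilde\xi_{1-pi/l}}{\widetilde\xi},\qquad\qquad \widetilde\gamma=\frac1m\sum_{i=0}^{m-1}\log\frac{\widetilde\xi_{1-i/n}}{\widetilde\xi_{1-m/n}}.$$

We consider them on the event that the sample is nonconstant and $\widehat q,\widetilde\xi>0$. The proofs show that this event has probability tending to one under $(\mathcal H)$. The expectHill estimator with weight $\alpha\in\mathbb R$ is $\overline\gamma(\alpha)=\alpha\widehat\gamma+(1-\alpha)\widetilde\gamma$.

Let $\log_+y=\log\max(y,1)$. For $x>0$, define

$$S_n(f,x)=\frac1k\sum_{i=1}^nf(Y_i/x),\qquad L_n(x)=S_n(\log_+,x)=\int_x^\infty\frac{\overline F_n(t)}{p}\,\frac{dt}t.$$

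Then $\widehat\gamma=(k/m)L_n(\widehat q)$, whether or not there are ties. Our first result expresses $\check\gamma$ through the same function $L_n$.

**Proposition 1.** *For every nonconstant sample with $\widetilde\xi>0$,*

$$\check\gamma=1-L_n(\widetilde\xi)-\frac{R_n}{\widetilde\xi},\qquad\text{where}\quad R_n=\mu_n(\widetilde\xi)-\int_1^\infty\frac{G_n(y\widetilde\xi)}{p}\,\mu_n(y\widetilde\xi)\,\frac{dy}{y^2}. \tag{6}$$

Under $(\mathcal H)$, the factor $1/\widetilde\xi$ is already $O_{\mathbb P}(k^{-1/2})$. Only the limit in probability of $R_n$ is therefore needed, and it follows from bounded convergence because $0\le G_n(y\widetilde\xi)/p\le1$. It remains to replace the two random thresholds by $q$ and $\xi$. We write $\doteq$ for equality up to $o_{\mathbb P}(k^{-1/2})$, and set

$$\phi(y)=\log_+y-\gamma\,\mathbb 1(y>1),\qquad \psi(y)=(1-\gamma)(y-1)_+-\log_+y.$$

**Theorem 1.** *Under $(\mathcal H)$,*

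$$\frac{\widehat q}{q}-1\doteq\gamma\,\frac{\overline F_n(q)-\overline F(q)}{p},\qquad\qquad \frac{\widetilde\xi}{\xi}-1\doteq\gamma\,\frac{\pi_n(\xi)-\pi(\xi)}{p\,\xi}, \tag{7}$$

$$\widehat\gamma-\gamma\doteq S_n(\phi,q),\qquad\qquad \check\gamma-\gamma\doteq S_n(\psi,\xi)-\frac{\gamma^2}{1+\gamma}\,\frac{\mu}{\xi}. \tag{8}$$

*Furthermore $\widetilde\gamma\doteq\check\gamma$, and $\widetilde\gamma_l\doteq\check\gamma$ whenever $l=l(n)$ satisfies $\sqrt k\,(\log k)/l\to0$.*

Each right-hand side in (7) and (8) is a sum of independent variables. Computing means and covariances gives Theorem 3 of [2]. The case $\alpha=0$ contains Theorem 2 of [2].

**Theorem 2.** *Under $(\mathcal H)$, for each $\alpha\in\mathbb R$,*

$$\sqrt k\left(\overline\gamma(\alpha)-\gamma,\ \frac{\widehat q}{q}-1,\ \frac{\widetilde\xi}{\xi}-1\right)\xrightarrow{d}\mathcal N\big((b_\alpha,0,0),\mathfrak V_\alpha\big).$$

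*With $c=\gamma^{-1}-1$ and $r=c^\gamma$, the bias is*

$$b_\alpha=\frac{\lambda_1}{1-\rho}\left(\alpha+(1-\alpha)\frac{(1-\gamma)c^{-\rho}}{1-\gamma-\rho}\right)-(1-\alpha)\,\mu\,\frac{\gamma^2r}{1+\gamma}\,\lambda_2,$$

*and the symmetric matrix $\mathfrak V_\alpha$ is given by*

$$\begin{aligned}
\mathfrak V_\alpha(1,1)&=\gamma^2\left(\alpha^2\left[\frac{3-4\gamma}{1-2\gamma}-\frac{2r}{1-\gamma}\right]-2\alpha\left[\frac1{1-2\gamma}-\frac r{1-\gamma}\right]+\frac{2\gamma}{1-2\gamma}\right),\\
\mathfrak V_\alpha(1,2)&=(1-\alpha)\gamma\,(r-1-\log r),\\
\mathfrak V_\alpha(1,3)&=\frac{\gamma^3}{(1-\gamma)^2}\left[\alpha r+(1-\alpha)\frac{1-\gamma}{1-2\gamma}\right],\\
\mathfrak V_\alpha(2,2)&=\gamma^2,\qquad \mathfrak V_\alpha(2,3)=\gamma^2\left(\frac r{1-\gamma}-1\right),\qquad \mathfrak V_\alpha(3,3)=\frac{2\gamma^3}{1-2\gamma}.
\end{aligned}$$

*In the definition of $\overline\gamma(\alpha)$, one may also use $\check\gamma$ instead of $\widetilde\gamma$, or $\widetilde\gamma_l$ with $\sqrt k\,(\log k)/l\to0$.*

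**Remark 1.** Assumption $(\mathcal H)$ is that of [2], except that $\mathbb E|\min(Y,0)|^2<\infty$ is required there. In our proof the left tail acts only through $\overline Y_n$, which is always divided by a quantity of order $q$. Since $\sqrt k/q$ is bounded, the weak law of large numbers suffices.

**Remark 2.** We do not recover the process approximations of [3], which have other uses. The argument shows that Theorem 2 does not depend on them.

## Supplementary Material

### A Auxiliary results

Assumption $(\mathcal H)$ is in force in this section. Let $\mathcal F$ be the linear span of the functions $\mathbb 1(y>1)$, $(y-1)_+$ and $\log_+y$. Each $f\in\mathcal F$ vanishes on $(-\infty,1]$, satisfies $|f(y)|\le Cy_+$, and has a bounded continuous derivative on $(1,\infty)$. Note that $\overline F_n(x)/p$, $\pi_n(x)/(px)$ and $L_n(x)$ are the sums $S_n(f,x)$ for the three spanning functions.

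**Lemma 1.** *For $j=1,\dots,d$, let $f_j\in\mathcal F$, and let $x_j=x_j(n)$ be deterministic with $x_j/q\to a_j\in(0,\infty)$. Put $g_j(s)=f_j(s^{-\gamma}/a_j)$. Then $\mathbb ES_n(f_j,x_j)\to\int_0^\infty g_j$. Moreover, the variables $\sqrt k\{S_n(f_j,x_j)-\mathbb ES_n(f_j,x_j)\}$ converge jointly to a centered Gaussian vector with covariances $\int_0^\infty g_jg_{j'}$.*

**Proof.** The functions $s\mapsto f_j(U(1/(ps))/x_j)$, $0<s<1/p$, converge almost everywhere to $g_j$. Choose $s_0>1$ with $s_0^{-\gamma}<\min_ja_j$, and $\varepsilon,\delta>0$ with $(2+\delta)(\gamma+\varepsilon)<1$. By (2) and the monotonicity of $U$, for large $n$ these functions vanish for $s\ge s_0$ and are bounded in absolute value by $Cs^{-\gamma-\varepsilon}$. Since $Y$ has the law of $U(1/V)$, dominated convergence gives

$$\frac{\mathbb Ef_j(Y/x_j)}p\to\int_0^\infty g_j,\qquad \frac{\mathbb E[f_j(Y/x_j)f_{j'}(Y/x_{j'})]}p\to\int_0^\infty g_jg_{j'},$$

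and $\mathbb E|f_j(Y/x_j)|^{2+\delta}=O(p)$. Products of means are $O(p^2)$, so the covariances converge as stated. The Lyapunov sums are $O(np\,k^{-1-\delta/2})=O(k^{-\delta/2})$, and the Cramér–Wold device completes the proof. ∎

We shall also use the fact that, for each $a>0$,

$$\sup_{x\ge aq}|\mu_n(x)-\mu|\le|\overline Y_n-\mu|+2\pi_n(aq)\xrightarrow{\mathbb P}0. \tag{9}$$

This follows from the law of large numbers and $\mathbb E\pi_n(aq)=\pi(aq)\to0$. The next lemma includes the known limit of $\xi/q$ (Bellini *et al.* [1]).

**Lemma 2.** *If random variables $X_n$ satisfy $X_n/q\xrightarrow{\mathbb P}a\in(0,\infty)$, then*

$$\overline F_n(X_n)/p\xrightarrow{\mathbb P}a^{-1/\gamma}\qquad\text{and}\qquad G_n(X_n)/p\xrightarrow{\mathbb P}a^{-1/\gamma}/c.$$

*Moreover $\widetilde\xi/q\xrightarrow{\mathbb P}1/r$ and $\xi/q\to1/r$.*

**Proof.** For $X_n=aq$, use Lemma 1, (4), (9) and $\int_0^\infty(s^{-\gamma}/a-1)_+\,ds=a^{-1/\gamma}/c$. The general case follows by monotonicity, on enclosing $X_n$ between $(a-\varepsilon)q$ and $(a+\varepsilon)q$.

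The limit $a^{-1/\gamma}/c$ is above one for $a<1/r$ and below one for $a>1/r$. Thus (5) gives $\widetilde\xi/q\xrightarrow{\mathbb P}1/r$. The convergence of means in Lemma 1 gives $G(aq)/p\to a^{-1/\gamma}/c$, so the same argument applies to $\xi$. ∎

**Lemma 3.** *Let $f\in\mathcal F$ and $t=1/\overline F(x)$. As $x\to\infty$,*

$$\mathbb E[f(Y/x)\mid Y>x]=\int_0^1f(s^{-\gamma})\,ds+A(t)\left\{\int_0^1f'(s^{-\gamma})\,s^{-\gamma}h_\rho(1/s)\,ds+o(1)\right\}.$$

**Proof.** By (3), the left-hand side equals $\int_0^1f(U(t/s)/x)\,ds$, and $U(t)\le x<U(ty)$ for every $y>1$. Letting $y\downarrow1$ in the uniform bound (2) gives $x/U(t)=1+o(|A(t)|)$. Another use of (2) then shows that

$$\frac{U(t/s)/x-s^{-\gamma}}{A(t)}\to s^{-\gamma}h_\rho(1/s)\qquad(0<s<1),$$

with the left-hand side dominated by $Cs^{-\gamma-\varepsilon}$, where $\gamma+\varepsilon<1$. Both $U(t/s)/x$ and $s^{-\gamma}$ lie in $(1,\infty)$, where $f'$ is bounded and continuous. The mean value theorem and dominated convergence give the result. ∎

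### B Proofs of the main results

**Proof of Proposition 1.** By Fubini's theorem and (5),

$$\check\gamma=\int_0^1\int_{\widetilde\xi}^\infty\mathbb 1(x<\widetilde\xi_{1-ps})\,\frac{dx}x\,ds=\int_{\widetilde\xi}^\infty\frac{G_n(x)}p\,\frac{dx}x.$$

For $z>0$ and real $y$, we have $\int_z^\infty(y-x)_+\,x^{-2}\,dx=(y/z-1)_+-\log_+(y/z)$. Take $z=\widetilde\xi$, sum over the sample and divide by $k$:

$$\int_{\widetilde\xi}^\infty\frac{\pi_n(x)}{p}\,\frac{dx}{x^2}=\frac{\pi_n(\widetilde\xi)}{p\,\widetilde\xi}-L_n(\widetilde\xi).$$

Substituting $\pi_n(x)=G_n(x)(x-\mu_n(x))$ and $G_n(\widetilde\xi)=p$ yields

$$\check\gamma-\int_{\widetilde\xi}^\infty\frac{G_n(x)}p\,\mu_n(x)\,\frac{dx}{x^2}=1-\frac{\mu_n(\widetilde\xi)}{\widetilde\xi}-L_n(\widetilde\xi).$$

This is (6), after the change of variables $x=y\widetilde\xi$. ∎

**Proof of Theorem 1.**

*The quantile.* Fix $u\in\mathbb R$ and put $x_u=q(1+u/\sqrt k)$. Since $\sqrt k\,A(1/p)$ is bounded and $h_\rho(1)=0$, (2) gives, for each fixed $v$,

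$$U\left(\frac1{p(1+v/\sqrt k)}\right)=q\left(1-\frac{\gamma v+o(1)}{\sqrt k}\right).$$

By (3), the inequality $\sqrt k(\overline F(x_u)/p-1)\le v$ therefore eventually holds if $v>-u/\gamma$, and eventually fails if $v<-u/\gamma$. That is,

$$\sqrt k\,(\overline F(x_u)/p-1)\to-u/\gamma. \tag{10}$$

The number of observations between $q$ and $x_u$ is thus binomial with mean $O(\sqrt k)$, so it differs from its mean by $O_{\mathbb P}(k^{1/4})$. With $W_n=\sqrt k(\overline F_n(q)-\overline F(q))/p$, we obtain

$$\sqrt k\,(\overline F_n(x_u)/p-1)=W_n-u/\gamma+o_{\mathbb P}(1).$$

The left-hand side is nonpositive exactly when $T_n:=\sqrt k(\widehat q/q-1)\le u$. Hence, for each $u$ and each $\varepsilon>0$, the events

$$\{T_n\le u,\ \gamma W_n\ge u+\varepsilon\}\qquad\text{and}\qquad\{T_n>u,\ \gamma W_n\le u-\varepsilon\}$$

have probability tending to zero. If $|\gamma W_n|\le M$ and $|T_n-\gamma W_n|>2\varepsilon$, one of them occurs for some $u$ in the finite set $\varepsilon\mathbb Z\cap[-M-2\varepsilon,M+2\varepsilon]$. As $W_n$ is tight by Lemma 1, we get $T_n-\gamma W_n\xrightarrow{\mathbb P}0$. This is the first part of (7).

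*The expectile.* The equations $G_n(\widetilde\xi)=p=G(\xi)$, Lemma 2 and (9) give

$$\pi_n(\widetilde\xi)/p=\widetilde\xi-\mu+o_{\mathbb P}(1),\qquad \pi(\xi)/p=\xi-\mu+o(1). \tag{11}$$

By Lemma 2, $\overline F_n/p=c+o_{\mathbb P}(1)$ at both $\xi$ and $\widetilde\xi$, and so uniformly between them by monotonicity. Since $\pi_n(\xi)-\pi_n(\widetilde\xi)=\int_\xi^{\widetilde\xi}\overline F_n(t)\,dt$, it follows that

$$\frac{\pi_n(\xi)-\pi(\xi)}p=(1+c+o_{\mathbb P}(1))(\widetilde\xi-\xi)+o_{\mathbb P}(1).$$

Divide by $\xi$. The left-hand side becomes $O_{\mathbb P}(k^{-1/2})$ by Lemma 1, while $1+c=1/\gamma$ and $1/\xi=O(k^{-1/2})$. This proves the second part of (7).

*The tail index estimators.* Lemma 2 likewise gives $\overline F_n/p=1+o_{\mathbb P}(1)$ uniformly between $q$ and $\widehat q$. We use the integral form of $L_n$, together with (7), (10) at $u=0$, and (11):

$$\begin{aligned}
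L_n(\widehat q)&=L_n(q)-(1+o_{\mathbb P}(1))\log\frac{\widehat q}q\doteq L_n(q)-\gamma\left(\frac{\overline F_n(q)}p-1\right),\\
L_n(\widetilde\xi)&=L_n(\xi)-(c+o_{\mathbb P}(1))\log\frac{\widetilde\xi}\xi\doteq L_n(\xi)-(1-\gamma)\left(\frac{\pi_n(\xi)}{p\,\xi}-1+\frac\mu\xi\right).
\end{aligned}$$

The first line reads $L_n(\widehat q)\doteq\gamma+S_n(\phi,q)$. Since $k/m=1+O(1/k)$, this gives the first part of (8).

For $y\ge1$, the variable $w_n(y)=G_n(y\widetilde\xi)/p$ lies in $[0,1]$ and tends to $y^{-1/\gamma}$ in probability, by Lemma 2. (Set $w_n=0$ on the event of vanishing probability where Proposition 1 does not apply.) Bounded convergence gives $\mathbb E\int_1^\infty|w_n(y)-y^{-1/\gamma}|\,y^{-2}\,dy\to0$. Together with (9), this yields

$$R_n\xrightarrow{\mathbb P}\mu-\mu\int_1^\infty y^{-1/\gamma-2}\,dy=\frac\mu{1+\gamma}.$$

Proposition 1 and the expansion of $L_n(\widetilde\xi)$ now give

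$$\check\gamma\doteq\gamma+S_n(\psi,\xi)+\left(1-\gamma-\frac1{1+\gamma}\right)\frac\mu\xi,$$

which is the second part of (8).

*The discretized estimators.* The function $H(s)=\log(\widetilde\xi_{1-ps}/\widetilde\xi)$ is nonincreasing on $[0,1]$, with $H(1)=0$ and integral $\check\gamma$. By (11),

$$Y_{n,n}/\widetilde\xi-1\le n\pi_n(\widetilde\xi)/\widetilde\xi=k(1+o_{\mathbb P}(1)),$$

so $H(0)=O_{\mathbb P}(\log k)$. Comparing a left Riemann sum with the integral gives $0\le\widetilde\gamma_l-\check\gamma\le H(0)/l$, which settles the case of $\widetilde\gamma_l$. Similarly, as $m\le k<m+1$,

$$\check\gamma\le\frac1m\sum_{i=0}^{m-1}H(i/k)=\widetilde\gamma+H(m/k)\le\frac{H(0)+k\check\gamma}m\le\check\gamma+\frac{2H(0)}m.$$

It remains to show that $H(m/k)\doteq0$. Put $\xi'=\widetilde\xi_{1-m/n}\ge\widetilde\xi$. By (4) and (5),

$$m\,(\xi'-\mu_n(\xi'))=n\pi_n(\xi')\le n\pi_n(\widetilde\xi)=k\,(\widetilde\xi-\mu_n(\widetilde\xi)).$$

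With (9), this gives $0\le H(m/k)\le\xi'/\widetilde\xi-1\le1/m+o_{\mathbb P}(1/q)=o_{\mathbb P}(k^{-1/2})$. ∎

**Proof of Theorem 2.** We first find the limit law of

$$\sqrt k\,\big(\widehat\gamma-\gamma,\ \check\gamma-\gamma,\ \widehat q/q-1,\ \widetilde\xi/\xi-1\big). \tag{12}$$

By Theorem 1 and Lemma 1, it suffices to compute the limiting means and covariances of the right-hand sides of (7) and (8), multiplied by $\sqrt k$.

*Means.* The right-hand sides of (7) are centered. For (8), we apply Lemma 3. Both $\phi(s^{-\gamma})$ and $\psi(s^{-\gamma})$ integrate to zero over $(0,1)$. For $y>1$ we have $y\phi'(y)=1$ and $y\psi'(y)=(1-\gamma)y-1$. Also,

$$\int_0^1s^{-a}h_\rho(1/s)\,ds=\frac1{(1-a)(1-a-\rho)}\qquad(a<1,\ \rho\le0).$$

Lemmas 1 and 2 give $\overline F(q)\sim p$ and $\overline F(\xi)\sim cp$. By regular variation, $\sqrt k\,A(1/\overline F(q))\to\lambda_1$ and $\sqrt k\,A(1/\overline F(\xi))\to c^{-\rho}\lambda_1$. Therefore

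$$\sqrt k\,\mathbb ES_n(\phi,q)\to\frac{\lambda_1}{1-\rho},$$

$$\sqrt k\,\mathbb ES_n(\psi,\xi)\to c^{1-\rho}\lambda_1\left(\frac1{1-\gamma-\rho}-\frac1{1-\rho}\right)=\frac{(1-\gamma)c^{-\rho}\lambda_1}{(1-\rho)(1-\gamma-\rho)}.$$

Since $\sqrt k/\xi\to r\lambda_2$, the last term in (8) adds $-\mu\gamma^2r\lambda_2/(1+\gamma)$ to the second mean. Weighting the two means by $\alpha$ and $1-\alpha$ gives $b_\alpha$.

*Covariances.* By Lemma 1, the limiting covariances of (12) are $\Sigma_{ij}=\int_0^\infty g_ig_j$, where

$$g_1=\phi(s^{-\gamma}),\qquad g_2=\psi(rs^{-\gamma}),\qquad g_3=\gamma\,\mathbb 1(s<1),\qquad g_4=\gamma\,(rs^{-\gamma}-1)_+.$$

Let $Z=V^{-\gamma}$. From $\mathbb EZ^a=1/(1-a\gamma)$ for $a<1/\gamma$, we get $\mathbb EZ=1/(1-\gamma)$, $\mathbb E\log Z=\gamma$ and

$$\operatorname{Var}(\log Z)=\gamma^2,\qquad \operatorname{Cov}(Z,\log Z)=\frac{\gamma^2}{(1-\gamma)^2},\qquad \operatorname{Var}(Z)=\frac{\gamma^2}{(1-\gamma)^2(1-2\gamma)}.$$

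Integrals involving $g_1$ or $g_3$ run over $(0,1)$. There $rs^{-\gamma}>1$, because $\gamma<1/2$ implies $r>1$. In the other three integrals, the substitution $s=cs'$ removes $r$ and produces a factor $c$. As $\phi(Z)$ and $\psi(Z)$ are centered, we find $\Sigma_{11}=\Sigma_{33}=\gamma^2$, $\Sigma_{13}=0$ and

$$\begin{aligned}
\Sigma_{12}&=\operatorname{Cov}\big(\log Z,\,(1-\gamma)rZ-\log Z\big)=\gamma^2\left(\frac r{1-\gamma}-1\right),\\
\Sigma_{14}&=\gamma r\operatorname{Cov}(\log Z,Z)=\frac{\gamma^3r}{(1-\gamma)^2},\\
\Sigma_{23}&=\gamma\,\mathbb E\big[(1-\gamma)(rZ-1)-\log(rZ)\big]=\gamma\,(r-1-\log r),\\
\Sigma_{34}&=\gamma^2\,\mathbb E(rZ-1)=\gamma^2\left(\frac r{1-\gamma}-1\right),\\
\Sigma_{22}&=c\operatorname{Var}\big((1-\gamma)Z-\log Z\big)=\frac{2\gamma^3}{1-2\gamma},\\
\Sigma_{24}&=c\gamma\operatorname{Cov}\big((1-\gamma)Z-\log Z,\,Z\big)=\frac{\gamma^3}{(1-\gamma)(1-2\gamma)},\\
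\Sigma_{44}&=c\gamma^2\,\mathbb E(Z-1)^2=\frac{2\gamma^3}{1-2\gamma}.
\end{aligned}$$

By Theorem 1, the limit of (12) is unchanged if $\check\gamma$ is replaced by $\widetilde\gamma$, or by $\widetilde\gamma_l$ under the stated condition on $l$. Finally, apply the map $(z_1,z_2,z_3,z_4)\mapsto(\alpha z_1+(1-\alpha)z_2,z_3,z_4)$. The resulting covariance matrix has first row

$$\big(\alpha^2\Sigma_{11}+2\alpha(1-\alpha)\Sigma_{12}+(1-\alpha)^2\Sigma_{22},\quad(1-\alpha)\Sigma_{23},\quad\alpha\Sigma_{14}+(1-\alpha)\Sigma_{24}\big)$$

and remaining entries $\Sigma_{33}$, $\Sigma_{34}$, $\Sigma_{44}$. These are the entries of $\mathfrak V_\alpha$. ∎
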